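# A Short Proof of the Convergence of AltMinGD for Linear Meta-representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many small regression tasks can together reveal a subspace that none of them reveals alone. Thekumparampil, Jain, Netrapalli and Oh proved that alternating minimization with gradient descent (AltMinGD) recovers this subspace at a nearly optimal rate, with logarithmically many samples per task. We give a short, self-contained proof of their theorem. We bound the error after an iteration by the norm of an *affine* function of the task gradients, whose mean can be computed exactly. Chi-square moments and one elementary martingale inequality control the fluctuation. The proof needs no covering argument, no union bound over tasks, no spectral bound on the estimated regressors, and no perturbation analysis of the QR step. It also allows a constant initial error and fewer samples.

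## 1 Introduction

In few-shot learning, tasks are plentiful but each has very little data. A common remedy is to fit one low-dimensional representation to all tasks, with a small linear model for each task on top of it. AltMinGD trains such a model by solving for the linear models exactly and then taking one gradient step on the representation.

The main theorem of Thekumparampil et al. [1] analyzes this method for linear representations. Take $t$ tasks, $m$ samples per task, dimension $d$, noise level $\sigma$, and constant rank and conditioning. Then the error is $\widetilde O(\sigma\sqrt{d/mt})$, even when $m$ is only logarithmic. The original proof and its later simplifications [4, 5] share a plan. They show that every task is fitted accurately, deduce that the matrix of fitted regressors is well conditioned, bound the gradient over a net, and control the inverse of the triangular factor in the QR step.

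**Contributions.** We prove the full theorem without any of these four steps. Two observations replace them.

First, the QR step need not be analyzed. Let $U^*$ be the true representation and $\widetilde U$ the iterate before orthonormalization. For *every* matrix $B$, the new subspace error is at most the Frobenius norm of $U^*-\widetilde UB$. If $B$ is chosen before the new data are seen, this matrix is a fixed matrix plus a sum of independent centered terms, one per task.

Second, the errors in the fitted regressors are isotropic. Their only effect on the mean of $\widetilde U$ is to subtract a scalar multiple of the current iterate, and the choice of $B$ absorbs this scalar. What remains is a moment bound for a single task and a short trace computation.

**Notations:** $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For a random scalar, vector or matrix $X$, put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We write $\preceq$ for the semidefinite order, $\dagger$ for the pseudoinverse, and $\overset{d}{=}$ for equality in law. Chi-square variables in the same expression are independent. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress logarithmic factors.

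### 1.1 Related work

**Linear representation learning.** Noiseless versions of the algorithm were analyzed in [2, 3]. The closest work, and the simplest earlier analysis we know, is Vaswani's noiseless proof [4] and its extension to noise by Singh and Vaswani [5]. Section 4.1 compares these with our proof. The methods of [6, 7] are different algorithms, and their analyses require $\Omega(d)$ samples per task. The analysis in [6] also uses the fact that sample splitting centers the gradient noise. Moment-based estimators are studied in [8, 9].

**Streaming PCA.** Up to scale, the mean AltMinGD step is an Oja–Krasulina step. We borrow from Huang, Niles-Weed and Ward [10], who build on [11], the idea of running an $L^p$ recursion on the event that the iterates have stayed near the target. Their recursion concerns the tangent of the subspace angle and must control a random inverse, which ours avoids. Absorbing gradient variance into the descent term is familiar from [12, 13].

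**Probabilistic tools.** None of the tools is new. Lemma B.1 is the uniform smoothness inequality for martingales; see [14, 15, 11]. The chi-square ratio in Section A.2 is the classical calculation behind Hotelling's $T^2$. The rotation in Section A.3 is standard Gaussian decoupling, and the martingale in Section A.4 goes back to Serfling [16]. We prove each of them.

## 2 Problem Formulation

We use the model of [1].

**Assumption 1.** The matrix $U^*\in\mathbb R^{d\times r}$ has orthonormal columns. Task $i\in\{1,\dots,t\}$ has a fixed parameter $v_i^*\in\mathbb R^r$ and $m$ samples
$$y=\langle x,U^*v_i^*\rangle+\varepsilon,\qquad x\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,\sigma^2).$$
All covariates and noise variables are independent.

**Assumption 2.** The matrix $\frac rt\sum_i v_i^*v_i^{*\top}$ has extreme eigenvalues $\lambda_1\ge\lambda_r>0$, and $\max_i|v_i^*|^2\le\mu\lambda_r$.

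Taking a trace shows that $\mu\ge1$. We abbreviate
$$\kappa=\lambda_1/\lambda_r,\qquad s=\sigma/\sqrt{\lambda_r},\qquad \nu=\mu\lambda_r.$$
The error of a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns is
$$\Delta(U)=|(I-U^*U^{*\top})U|=|(I-UU^\top)U^*|.\tag{1}$$
The two norms agree because both have square $r-|U^\top U^*|^2$.

## 3 Alternating minimization

AltMinGD [1, Algorithm 1] starts from an orthonormal $U_0$, which is fixed or independent of the data. It shuffles the tasks uniformly into $K$ batches $\mathcal T_1,\dots,\mathcal T_K$ of size $n=t/K$. It splits the samples of task $i$ into halves $(X_i,y_i)$ and $(X_i',y_i')$, each with $b=m/2$ rows. As in [1], $n$ and $b$ are integers.

With $U=U_{k-1}$, iteration $k$ computes
$$v_i=(X_iU)^\dagger y_i,\qquad G_i=\tfrac1b X_i'^\top(y_i'-X_i'Uv_i)\,v_i^\top\qquad(i\in\mathcal T_k),$$
$$\widetilde U=U+\eta\sum_{i\in\mathcal T_k}G_i,\qquad U_k=\mathrm{QR}(\widetilde U),\qquad \eta=\frac{r}{2n\lambda_1}.\tag{2}$$

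The normalization is the one used in the analysis of [1]. The pseudocode there displays a raw sum over samples. The analysis averages over the half-sample (equation (211)) and lets $t$ stand for the batch size (Section C.1), so that its stepsize $(r/t)/2\lambda_1$ is the one in (2).

## 4 Statistical guarantees for AltMinGD

The following is the main theorem of [1].

**Theorem 1** ([1, Theorem 1]; simplified version of Theorem 3 in Appendix A). *Let Assumptions 1 and 2 hold, with*
$$m\ge\widetilde\Omega(r^2+r\log t+\kappa s^2r^2\log t),\qquad t\ge\widetilde\Omega(\kappa\mu^2r^3),\qquad mt\ge\widetilde\Omega\big(\kappa\mu dr^2(1+\kappa^2s^2)\big).$$
*Suppose that $\Delta(U_0)\le\min(21/121,\widetilde O(1/\kappa))$. After $K=\Theta\big(\kappa\log\frac{mt}{\kappa s\mu dr}\big)$ iterations, with probability at least $1-K/(dr)^{10}$,*
$$\frac{\Delta(U_K)}{\sqrt r}\le\widetilde O\Big(\sqrt\kappa\,s\sqrt{\frac{\mu dr}{mt}}\Big).$$

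We deduce it from a stronger statement, whose constants are not optimized.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For $K\ge1$ and $0<\delta<1$, put*
$$p=\lceil\log_2(2K/\delta)\rceil\ge2,\qquad \gamma=2^{10}\,\frac K\kappa\cdot\frac{\mu r\,p(d+2p)}{mt}.$$
*Suppose that $\Delta(U_0)\le1/4$ and*
$$m\ge8(r+2p)(1+s^2),\qquad t\ge64\mu^2r^2pK,\qquad \gamma(1+rs^2)\le2^{-7}.\tag{3}$$
*Then, with probability at least $1-\delta$, for all $k\le K$,*
$$\Delta(U_k)^2\le4e^{-k/(16\kappa)}\Delta(U_0)^2+32\gamma rs^2.\tag{4}$$

**Remark 1 (Improved rates).** Choose $K=\widetilde\Theta(\kappa)$ so that the second term of (4) dominates. Then (3) becomes
$$m\ge\widetilde\Omega(r(1+s^2)),\qquad t\ge\widetilde\Omega(\kappa\mu^2r^2),\qquad mt\ge\widetilde\Omega(\mu dr(1+rs^2)).$$
The conclusion is $\Delta(U_K)/\sqrt r\le\widetilde O(s\sqrt{\mu dr/mt})$, without the factor $\sqrt\kappa$ of Theorem 1.

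**Remark 2 (Samples per task).** The condition on $m$ contains $\log K$ in place of $\log t$. For a fixed target accuracy it is therefore independent of $t$, at every noise level. In [1], the factor $\log t$ is removed only for small noise, by a variant that discards ill-conditioned tasks.

### 4.1 Comparison of proofs

Table 1 lists what each analysis has to establish. The results of [4, 5] do not imply Theorem 1. The first is noiseless, and the second requires a number of samples per task that grows as the inverse square of the target error. Both draw fresh samples from all tasks at each iteration, so they have no shuffling step to analyze.

Table 1: Ingredients of the local convergence proofs, in the notation of Section 2.

| | Original proof [1] | Simplified proofs [4, 5] | This paper |
|---|---|---|---|
| Error of $v_i$ | Hanson–Wright, nets, union over tasks | Bernstein, nets, union over tasks | exact law |
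| Spectrum of $\sum_i v_iv_i^\top$ | perturbation bound | perturbation bound | not needed |
| Gradient fluctuation | three bounds; Hanson–Wright, nets | Bernstein, nets | one-task moment, Lemma B.1 |
| QR step | bound on the inverse factor | bound on the inverse factor | not needed |
| Initial error | $\widetilde O(1/\kappa)$, Frobenius | $O(1/(\kappa\sqrt r))$, spectral | $1/4$, Frobenius |

## 5 Conclusion

Comparing $U^*$ with $\widetilde UB$, for a matrix $B$ fixed in advance, reduces an iteration of AltMinGD to a sum of independent random matrices. This gives the theorem of [1] under weaker hypotheses. Like the original, the analysis is local and relies on sample splitting and isotropic Gaussian covariates. It would be interesting to extend it to random initialization or to reused samples.

# Appendix

## A Analysis of AltMinGD

Write $L_1=\log(t/\delta)$, $L_2=\log(K/\delta)$ and $L_3=\log(rK/\delta)$. As usual in such bounds, each is read as at least $1$.

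**Theorem 3** ([1, Theorem 9]; formal version of Theorem 1). *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold with $\sigma>0$, and let $0<\delta<1$. Suppose that $\Delta(U_0)\le21/121$, that $K\ge C\kappa\log\frac{mt}{\kappa s\mu dr}$, and that*
$$m\ge C\big((1+\kappa rs^2)rL_1+r^2L_2\big),\quad t\ge C\mu^2r^3KL_2,\quad mt\ge C\mu dr^2KL_1(1+\kappa^2s^2L_1L_3).\tag{5}$$
*Then, with probability at least $1-\delta$,*
$$\frac{\Delta(U_K)}{\sqrt r}\le Cs\sqrt{\frac{\mu drKL_1L_3}{mt}}.$$

This is the bound in equation (230) of [1], which is smaller by a factor $\sqrt r$ than the one printed in its Theorem 9. We have also dropped the hypothesis $\Delta(U_0)=\widetilde O(1/\kappa)$. Theorem 1 is the case $\delta=K/(dr)^{10}$. When $\sigma=0$, Theorem 2 gives geometric convergence directly.

Sections A.1–A.4 prove Theorem 2 and assume (3) throughout. Section A.5 deduces Theorem 3.

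### A.1 Proof of Theorem 2

**Proof sketch:** We compute the mean of one task's gradient and bound its $p$-th moment. This gives a recursion for the $L^p$ norm of the error, and Markov's inequality finishes the proof.

The first lemma involves only the true parameters.

**Lemma A.1** (Shuffling). *With probability at least $1-K2^{-p}$, all the matrices $H_k=\eta\sum_{i\in\mathcal T_k}v_i^*v_i^{*\top}$ satisfy*
$$\tfrac1{4\kappa}I\preceq H_k\preceq\tfrac34I.$$

Section A.4 has the proof. From now on, fix such a shuffle.

**Preliminaries:** Consider iteration $k$. Condition on $U_0$ and the earlier batches, so that $U=U_{k-1}$ is fixed and the data of $\mathcal T_k$ are fresh. Put
$$A=U^\top U^*,\qquad D=U^*-UA,\qquad M=D^\top D=I-A^\top A.$$
Then $U^\top D=0$, both $A$ and $D$ have operator norm at most $1$, and $\Delta:=\Delta(U)=|D|$. For $i\in\mathcal T_k$, put
$$a_i=Av_i^*,\qquad e_i=Dv_i^*,\qquad h_i=v_i-a_i,\qquad \tau_i^2=|e_i|^2+\sigma^2.$$
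Thus $U^*v_i^*=Ua_i+e_i$, and $|a_i|^2,|e_i|^2\le\nu$.

**Update on $V$:** The regression error is centered and isotropic.

**Lemma A.2.** *We have $\mathbb Eh_i=0$ and $\mathbb Eh_ih_i^\top=\beta_iI$ with $0\le\beta_i\le2\tau_i^2/b$. Moreover,*
$$\|h_i\|_{2p}^2\le\frac{2\tau_i^2(r+2p)}b\le\min(\tau_i^2,\nu).$$

**Update on $U$:** As a result, the regression error shifts the mean gradient only by a multiple of $U$.

**Lemma A.3.** *We have*
$$\mathbb EG_i=e_ia_i^\top-\beta_iU,\qquad \|G_i-\mathbb EG_i\|_p^2\le\frac{24^2\,\nu\tau_i^2(d+2p)}b.$$

Sections A.2 and A.3 prove these two lemmas.

**One iteration:** Suppose that $\Delta\le1/2$. Write $H=H_k$ and $\ell=\operatorname{tr}(HM)=\eta\sum_i|e_i|^2$, where sums run over $\mathcal T_k$. Then
$$\frac{\Delta^2}{4\kappa}\le\ell\le\frac14,\qquad \eta\sum_i\tau_i^2=\ell+\frac{rs^2}{2\kappa}.\tag{6}$$
By Lemmas A.2 and A.3, together with (6) and (3),
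$$\mathbb E\widetilde U=(1-\beta)U+DHA^\top,\qquad 0\le\beta:=\eta\sum_i\beta_i\le\frac{1+rs^2}b\le\frac14.$$

Choose $B=A/(1-\beta)$, and put $\bar H=H/(1-\beta)$. Then $B$ has operator norm at most $4/3$, and $H\preceq\bar H\preceq I$. The columns of $\widetilde UB$ lie in the span of $U_k$, and orthogonal projection minimizes distance. So (1) gives
$$\Delta(U_k)\le|U^*-\widetilde UB|=\Big|\underbrace{D-D\bar H(I-M)}_{=:F}-\eta\sum_i(G_i-\mathbb EG_i)B\Big|.\tag{7}$$

Since $0\preceq M\preceq\frac14I$, we have $M-M^2\succeq\frac34M$. Also
$$|D\bar H(I-M)|^2\le|D\bar H|^2=\operatorname{tr}(\bar H^2M)\le\operatorname{tr}(\bar HM).$$
Expanding the square therefore gives
$$|F|^2=\Delta^2-2\operatorname{tr}\big(\bar H(M-M^2)\big)+|D\bar H(I-M)|^2\le\Delta^2-\tfrac12\operatorname{tr}(\bar HM)\le\Delta^2-\frac\ell2.$$

In (7), $F$ is deterministic and the summands are independent and centered. Apply Lemma B.1 once for each summand, then Lemma A.3 and (6):
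$$\|\Delta(U_k)\|_p^2\le|F|^2+p\Big(\frac43\Big)^2\frac{24^2\,\eta\nu(d+2p)}b\cdot\eta\sum_i\tau_i^2\le\Delta^2-\frac\ell2+\gamma\Big(\ell+\frac{rs^2}{2\kappa}\Big).$$
Here we used $\eta\nu/b=\mu rK/(\kappa mt)$. Since $\gamma\le1/4$ and $\ell\ge\Delta^2/(4\kappa)$, we obtain
$$\|\Delta(U_k)\|_p^2\le(1-\alpha)\Delta^2+\alpha\Gamma,\qquad\text{where }\ \alpha=\frac1{16\kappa},\quad \Gamma=8\gamma rs^2\le\frac1{16}.\tag{8}$$

**Putting them together:** Now condition only on $U_0$ and the shuffle. Write $\Delta_k=\Delta(U_k)$. Let $J_k$ be the indicator that $\Delta_j\le1/2$ for all $j<k$, so $J_0=1$. The variable $J_k$ is determined by the first $k-1$ batches, and $J_k\le J_{k-1}$. Hence (8) and the triangle inequality in $L^{p/2}$ give
$$\|J_k\Delta_k\|_p^2\le\big\|(1-\alpha)J_{k-1}\Delta_{k-1}^2+\alpha\Gamma\big\|_{p/2}\le(1-\alpha)\|J_{k-1}\Delta_{k-1}\|_p^2+\alpha\Gamma.$$
By induction,
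$$\|J_k\Delta_k\|_p^2\le q_k:=(1-\alpha)^k\Delta_0^2+\big(1-(1-\alpha)^k\big)\Gamma\le\frac1{16}.$$

By Markov's inequality, with probability at least $1-K2^{-p}$ we have $J_k\Delta_k\le2\sqrt{q_k}\le1/2$ for all $k\le K$. On this event every $J_k$ equals $1$, by induction on $k$. Thus $\Delta_k^2\le4q_k$, which implies (4). Including the shuffle, the failure probability is at most $2K2^{-p}\le\delta$. ∎

### A.2 Analysis of the update on $V$

*Proof of Lemma A.2.* Drop the index $i$. The matrix $Z=XU$ is a $b\times r$ standard Gaussian matrix, so it has full column rank almost surely. Since $y=Za+Xe+\varepsilon$, we have $h=Z^\dagger(Xe+\varepsilon)$.

Because $U^\top e=0$, the vector $Xe+\varepsilon\sim\mathcal N(0,\tau^2I_b)$ is independent of $Z$. Given $Z$, therefore,
$$h\sim\mathcal N\big(0,\tau^2(Z^\top Z)^{-1}\big).$$
The law of $Z$ is invariant under right multiplication by orthogonal matrices, so the law of $h$ is orthogonally invariant. For an independent $g\sim\mathcal N(0,I_r)$, the same invariance gives
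$$|h|^2\overset d=\tau^2g^\top(Z^\top Z)^{-1}g\overset d=\tau^2|g|^2\,[(Z^\top Z)^{-1}]_{11}\overset d=\tau^2\frac{\chi^2_r}{\chi^2_{b-r+1}}.$$
The last step holds because $1/[(Z^\top Z)^{-1}]_{11}$ is the squared distance from the first column of $Z$ to the span of the other columns.

By (3), $b\ge4(r+2p)(1+s^2)$. Orthogonal invariance and the moments (9) now give $\mathbb Eh=0$ and
$$\mathbb Ehh^\top=\frac{\tau^2}{b-r-1}I\preceq\frac{2\tau^2}bI,\qquad \|h\|_{2p}^2\le\frac{\tau^2(r+2p)}{b-r+1-2p}\le\frac{2\tau^2(r+2p)}b\le\frac{\tau^2}{1+s^2}.$$
Finally, $\tau^2\le\nu+\sigma^2\le\nu(1+s^2)$. ∎

### A.3 Analysis of the update on $U$

*Proof of Lemma A.3.* Drop the index $i$, and put
$$w=e-Uh,\qquad u=y'-X'Uv=X'w+\varepsilon',\qquad \xi=\tfrac1bX'^\top u-w.$$
Then $G=(w+\xi)v^\top$. The two half-samples are independent, so $\mathbb E[\xi\mid h]=0$. By Lemma A.2,
$$\mathbb EG=\mathbb E(e-Uh)(a+h)^\top=ea^\top-U\,\mathbb Ehh^\top,$$
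which is the stated mean.

To bound $\xi$, condition on $h$. The pair $(X',u)$ is then centered and jointly Gaussian, and $u\sim\mathcal N(0,\rho^2I_b)$ with $\rho^2=\tau^2+|h|^2$. Let $(X'',u'')$ be an independent copy. The two pairs
$$(X_\pm,u_\pm)=(X'\pm X'',\,u\pm u'')/\sqrt2$$
are again independent copies of $(X',u)$, and
$$X'^\top u-X''^\top u''=X_+^\top u_-+X_-^\top u_+.$$
In each product on the right the two factors are independent, so its squared norm has the law of $\rho^2\chi_b^2\chi_d^2$. Averaging the left side over $(X'',u'')$ gives $b\xi$. Jensen's inequality, (9) and $b\ge8p$ yield
$$\big(\mathbb E[\,|\xi|^{2p}\mid h]\big)^{1/p}\le\frac{4\rho^2(b+2p)(d+2p)}{b^2}\le\frac{5\rho^2(d+2p)}b.$$

Put $\omega^2=\tau^2(d+2p)/b$. Lemma A.2 gives $\|\rho^2\|_p\le2\tau^2$, and hence $\|\xi\|_{2p}\le\sqrt{10}\,\omega$. It also gives $\|h\|_{2p}\le\sqrt2\,\omega$ and $\|v\|_{2p}\le2\sqrt\nu$. By Hölder's inequality,
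$$\|G-ea^\top\|_p=\|eh^\top+(\xi-Uh)v^\top\|_p\le\big(\sqrt2+2\sqrt{10}+2\sqrt2\big)\sqrt\nu\,\omega\le12\sqrt\nu\,\omega.$$
Centering at most doubles an $L^p$ norm, so $\|G-\mathbb EG\|_p\le24\sqrt\nu\,\omega$. ∎

### A.4 Analysis of the shuffle

*Proof of Lemma A.1.* Fix $k$, and draw the tasks of $\mathcal T_k$ one at a time without replacement. Let $Y_j$ be the matrix $v_i^*v_i^{*\top}$ of the $j$-th task drawn, so $|Y_j|\le\nu$. Put $\bar Y=\frac1t\sum_{i=1}^tv_i^*v_i^{*\top}$ and $S_j=\sum_{l\le j}(Y_l-\bar Y)$.

Given the first $j$ draws, $Y_{j+1}$ has mean $\bar Y-S_j/(t-j)$. Therefore
$$S_{j+1}=\Big(1-\frac1{t-j}\Big)S_j+N_j,$$
where $N_j$ is $Y_{j+1}$ minus its conditional mean, and $|N_j|\le2\nu$. Repeated use of Lemma B.1 gives $\|S_n\|_p^2\le4pn\nu^2$. By (3),
$$\|H_k-\eta n\bar Y\|_p=\eta\|S_n\|_p\le\frac{\mu r}\kappa\sqrt{\frac pn}\le\frac1{8\kappa}.$$
By Markov's inequality, $|H_k-\eta n\bar Y|\le1/(4\kappa)$ with probability at least $1-2^{-p}$. The spectrum of $\eta n\bar Y$ lies in $[1/(2\kappa),1/2]$, so a union bound over $k$ completes the proof. ∎

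### A.5 Proof of Theorem 3

We check that (5) implies (3) when $C$ is large. Note that $21/121<1/4$ and $p\le4L_2\le4\min(L_1,L_3)$. Since $r+2p\le3rp$, the first two conditions of (3) follow from the first two of (5).

For the third condition,
$$2^{-10}\gamma(1+rs^2)\le\frac{\mu rK\,(dp+2p^2+3dp^2rs^2)}{mt}.$$
The first and last terms on the right are $O(1/C)$ by the last condition of (5). So is the middle term, by multiplying $m\ge CL_2$ and $t\ge C\mu rKL_2$. Thus Theorem 2 applies.

The second term of (4) is $O(s^2\mu dr^2KL_1L_3/mt)$. For the first term, put $R=mt/(\kappa s\mu dr)$. By (5),
$$R\ge C\,\frac{1+\kappa^2s^2}{\kappa s}\ge2C,$$
so $K\ge32\kappa\log R\ge\kappa$. Since $\kappa\mu dr\le\mu drK\le mt$,
$$e^{-K/(16\kappa)}\le R^{-2}=s^2\Big(\frac{\kappa\mu dr}{mt}\Big)^2\le\frac{s^2\mu drK}{mt}.$$
Insert both bounds in (4), divide by $r$, and take square roots. ∎

## B Technical Lemmas

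For a positive integer $p$, the chi-square moments are $\mathbb E(\chi_k^2)^p=\prod_{j=0}^{p-1}(k+2j)$ and, when $k>2p$, $\mathbb E(\chi_k^2)^{-p}=\prod_{j=1}^p(k-2j)^{-1}$. In particular,
$$\|\chi_k^2\|_p\le k+2p,\qquad\text{and for }k>2p,\qquad \mathbb E\frac1{\chi_k^2}=\frac1{k-2},\quad\Big\|\frac1{\chi_k^2}\Big\|_p\le\frac1{k-2p}.\tag{9}$$

**Lemma B.1** (Uniform smoothness). *Let $p\ge2$, and let $X,Y\in L^p$ take values in a Euclidean space, with $\mathbb E[Y\mid X]=0$. Then*
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$

*Proof.* For $c>0$, put $\varphi(z)=c+\mathbb E|X+zY|^p$. Then $\varphi'(0)=p\,\mathbb E\big[|X|^{p-2}\langle X,Y\rangle\big]=0$. Differentiating twice and using Hölder's inequality,
$$\varphi''(z)\le p(p-1)\,\mathbb E\big[|X+zY|^{p-2}|Y|^2\big]\le p(p-1)\,\varphi(z)^{1-2/p}\|Y\|_p^2.$$
Since $2/p\le1$, the function $f=\varphi^{2/p}$ satisfies $f'(0)=0$ and
$$f''\le\tfrac2p\,\varphi^{2/p-1}\varphi''\le2(p-1)\|Y\|_p^2.$$
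Hence $f(1)\le f(0)+(p-1)\|Y\|_p^2$. Let $c\to0$. ∎
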